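# CORRELATION MATRIX COMPLETION VIA ORDINAL AUXILIARY INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between variables that are never observed together can be predicted from an auxiliary variable such as distance. Often only ordinal knowledge is available: each variable is more correlated with its near neighbours than with its far ones. We determine what this knowledge is worth in operator norm. Consider $n$ samples of $p$ standardized Gaussian variables, collected in $K$ equal data sets. Each data set includes each variable independently with probability $\rho$, and $K\rho$ exceeds a constant multiple of $\log^2(np)$. Suppose that the correlation matrix $C$ has bounded norm and that each row is an unknown nonincreasing function of the auxiliary variable. We construct an estimator whose error is at most
$$\Big(\frac{\gamma}{n\rho^2}\Big)^{1/3}+\frac{\mu}{\sqrt{K\rho^2}}$$
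up to logarithmic factors, where $\mu$ is a known bound on the off-diagonal entries and $\gamma$ is a known bound on the norm of $(|C_{ij}|)$. One can take $\gamma$ constant for nonnegative correlations, logarithmic in $p$ for Euclidean distance in fixed dimension, and of order $\sqrt p$ in all cases. For the least favourable auxiliary variable and $\mu\ge\gamma/p$, the first term is unavoidable when $\gamma\le n\rho^2\le p^2$, and the second, capped at one, is unavoidable when $K\rho^2\le1$. No stationarity, smoothness, sparsity or low rank is assumed.

**Keywords:** auxiliary variables, minimax rate, missing data, operator norm, shape constraints.

## 1 Introduction

Principal components and partial correlations are reliable when the underlying covariance estimate is accurate in operator norm. Without further information, this requires a number of joint observations proportional to the dimension $p$. Fewer suffice under sparsity, prescribed decay or stationarity [1, 2, 4, 6], and some of the theory extends to missing data [5, 14].

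Many experiments, however, record different subsets of variables in different sessions, so that some pairs are never observed together. Existing guarantees for this setting typically rely on low rank [3, 22] or on a sparse inverse [21]. Steneman and Vinci [17] proposed to use an auxiliary variable $W_{ij}$ instead, motivated by the decrease of neuronal correlations with distance. Their method, AuxCov, fits one regression curve to the observed correlations and reads the missing ones from it. Their theory describes the observed correlations, and leaves open how accurately auxiliary information can determine the whole matrix.

We answer this question when the auxiliary information is ordinal. Each row of $C$ is assumed to decrease with $W_{ij}$, along its own unknown curve. The data are standardized and Gaussian, and the recorded subsets are random, with each variable appearing in at least polylogarithmically many of them. Let $\bar n$ be the expected joint sample size of a pair, and suppose that $\|C\|$ is bounded. Up to logarithmic factors, the sampling error of our estimator, AuxRank, is

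- $\bar n^{-1/3}$ if the correlations are nonnegative, for every auxiliary variable;
- $\bar n^{-1/3}$ if $W$ is Euclidean distance in fixed dimension, for arbitrary signs and positions;
- $(\sqrt p/\bar n)^{1/3}$ in general.

Thus knowing the ranking within each row reduces the required joint sample size from about $p$ to about $\sqrt p$, and to a power of a logarithm in the first two cases. If only a fraction of order $\theta\le 1$ of the pairs is ever observed, completion adds an error $\mu/\sqrt\theta$, where $\mu$ bounds the correlations. In the ranges stated in Section 4, these rates are minimax optimal up to logarithms for the least favourable $W$, even if all rows follow the same curve. The upper bound also allows an irreducible error around the monotone baseline.

The closest statistical work concerns isotonic matrices and isotonic regression on graphs [7, 9, 15]. It treats independent noise and Frobenius, entrywise or row-wise losses. These losses do not give our bounds: a block-diagonal matrix in our model can have a number of free parameters proportional to $p$, and row-wise errors can add up coherently. Soloff, Guntuboyina and Jordan [16] obtain logarithmic sample sizes from a different shape constraint, nonnegative partial correlations, in a symmetrized Stein loss.

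AuxRank combines three familiar devices. One-sided averages bracket a monotone function, as in Dümbgen's confidence bands [10]. A diagonal majorant finds a large submatrix of small norm, as in applications of Grothendieck–Pietsch factorization [13, 18]. The weights of badly handled items are doubled, as in Clarkson's algorithm and in boosting [8, 11]. The new ingredients are brackets whose noise is small in operator norm for arbitrary row rankings, and a procedure that converts their small average width into an operator norm bound.

Section 2 describes the problem. Section 3 presents AuxRank and its guarantees, Section 4 gives the lower bounds, and Section 5 discusses limitations. All results are proved in Appendix A.

## 2 Problem statement

Let $V=\{1,\dots,p\}$ with $p\ge4$, and let $C$ be a $p\times p$ correlation matrix. We observe $K$ data sets about subsets $V_1,\dots,V_K\subseteq V$. Given $C$ and the subsets, all samples are independent, and data set $k$ consists of $m$ samples from $N(0,C_{V_kV_k})$. The total sample size is $n=Km$. Pairs outside $O=\bigcup_kV_k\times V_k$ have no joint observation.

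For each $i\ne j$ we know a real auxiliary variable $W_{ij}=W_{ji}$. We may also know a categorical one, $G_{ij}\in\{1,\dots,D\}$, which need not be symmetric. It can record, for example, the cell type of $j$ or the direction from $i$ to $j$. The main case is $D=1$.

We write $\|\cdot\|$ for the operator norm, $|A|$ for the matrix of absolute values, and $\circ$ for the entrywise product. The relation $\le$ between matrices is entrywise, and $\succeq$ is the semidefinite order. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout,
$$\ell=\log(np),\qquad T=\lceil16\log_2p\rceil\lesssim\ell .$$
Our goal is to estimate all of $C$, including $C_{O^c}$, in operator norm.

## 3 AuxRank

### 3.1 Assumptions

**Assumption (A1).** The events $\{i\in V_k\}$ are independent of one another and of $C$, and each has probability $\rho\in(0,1]$.

A given pair then belongs on average to $\theta$ data sets and has on average $\bar n$ joint observations, where
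$$\theta=K\rho^2,\qquad \bar n=n\rho^2 .$$
When $\theta$ is small, almost all pairs are missing.

**Assumption (A2).** We have $C=F+\mathcal E$ and $\|C\|\le\Lambda$ almost surely. The baseline $F$ is a fixed symmetric matrix with unit diagonal. It satisfies $|F_{ij}|\le\mu\le1$ for $i\ne j$ and, for distinct $i,j,k$,
$$G_{ij}=G_{ik}\ \text{ and }\ W_{ij}\le W_{ik}\quad\Longrightarrow\quad F_{ij}\ge F_{ik}.\tag{3.1}$$
The irreducible error $\mathcal E$ is symmetric with zero diagonal. Its upper entries have the law of independent centred $\sigma$-sub-Gaussian variables, possibly conditioned on an event of probability at least $1/2$.

The conditioning allows the errors to respect positive semidefiniteness and the norm bound. If $\sigma=0$, then $C=F$ is a fixed matrix.

**Assumption (A3).** $\big\||F|\big\|\le\gamma\Lambda$, where $\gamma\ge1$.

Condition (3.1) holds for every nonincreasing baseline curve of the kind fitted in [17]. With $W_{ij}=|i-j|$ and $G_{ij}$ recording the sign of $j-i$, it holds for every matrix whose entries decrease away from the diagonal, however nonstationary. Every correlation matrix satisfies it with $W=-C$, so it restricts only what is known about the matrix. Corollary 3.1 gives values of $\gamma$ for which (A3) is automatic.

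### 3.2 The AuxRank algorithm

Suppose that $K\ge T$ and $\bar n\ge\gamma$. Form $T$ disjoint batches of $K_0=\lfloor K/T\rfloor\ge K/(2T)$ data sets, and put
$$\theta_0=K_0\rho^2,\qquad \bar n_0=m\theta_0,\qquad \delta=\tfrac12(\gamma^2\bar n)^{-1/3},\qquad \nu=\frac{32\ell}{\theta_0}\,\mathbf 1\{\theta_0<32\ell\}.$$
Note that $\delta\le1/2$ and $\delta\bar n\ge1/2$.

Each round of the algorithm uses one batch and a vector of labels $h\in\{0,\dots,T-1\}^p$. The labels determine the following objects.

**Blocks.** A block consists of all ordered pairs $(i,j)$, $i\ne j$, with a given value of $(h_i,h_j,G_{ij},G_{ji})$. Let $I$ and $J$ be the sets of all variables carrying its first and second label, and put
$$\alpha=\sqrt{\nu|J|/|I|},\qquad \beta=\sqrt{\nu|I|/|J|}.$$

**Lists.** In a list of length $M$, the item in position $t$ has *depth* $\min(t,M+1-t)$. Its *scale* is the largest power of two not exceeding its depth.

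The *column list* of $j$ contains the pairs $(i,j)$ of the block. The *row list* of $(i,s)$ contains the pairs $(i,j)$ of the block that have scale $s$ in their column list. All lists are sorted by increasing $W_{ij}$, with ties broken by index. By (3.1) and symmetry, $F$ is nonincreasing along every list.

**Cells.** A cell consists of the pairs of a block with given row scale $r$ and column scale $s$. It has at most $2r$ pairs in each row and at most $2s$ in each column. There are at most $T^2$ choices of $(r,s)$, and hence at most $D^2T^4$ cells. Put
$$u=\lceil\max(\delta r,\alpha)\rceil,\qquad v=\lceil\max(\delta s,\beta)\rceil .$$
The cell is *interior* if $u\le r$ and $v\le s$.

**Neighbourhoods.** For a pair $e$ in an interior cell, take $e$ and its $u-1$ immediate predecessors in its row list. For each of these $u$ pairs, take that pair and its $v-1$ immediate predecessors in its column list. These exist because all $u$ pairs have column scale $s$. Call the resulting set $N^+(e)$, and define $N^-(e)$ in the same way with successors. Each set contains exactly $uv$ ordered pairs, and
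$$F_{e'}\ge F_e\ge F_{e''}\qquad\text{for } e'\in N^+(e),\ e''\in N^-(e).\tag{3.2}$$

Let $n_e$ be the number of joint observations of $e=(i,j)$ in the batch, and let $S_e$ be the average of $X_iX_j$ over them, with $S_e=0$ if $n_e=0$. For a set $N$ of pairs, write $n(N)=\sum_{e\in N}n_e$.

> **Algorithm 1: Brackets**
>
> **Input:** one batch and a label vector $h$.
>
> 1. If $e$ lies in an interior cell and $n(N^+(e))\ge\bar n_0uv/2$, call $e$ *active* and set
> $$\hat U_e=\frac1{n(N^+(e))}\sum_{e'\in N^+(e)}n_{e'}S_{e'}.$$
> For all other pairs, set $\hat U_e=\mu$.
> 2. Define $\hat L_e$ in the same way, using $N^-(e)$ and the default value $-\mu$.
> 3. Give both matrices a unit diagonal, and average each with its transpose.
>
> **Output:** symmetric matrices $\hat L$ and $\hat U$.

> **Algorithm 2: AuxRank**
>
> **Input:** the data, the auxiliary variables, and $\rho,\gamma,\mu$.
>
> 1. Set $h=0$. For $t=1,\dots,T$:
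>    - (a) Obtain $\hat L_t,\hat U_t$ from Algorithm 1, using batch $t$ and the current labels.
>    - (b) Minimize $\sum_i2^{h_i}d_i\big/\sum_i2^{h_i}$ subject to $\operatorname{diag}(d)\succeq\hat U_t-\hat L_t$. Let $\lambda_t$ be the minimum and $d$ a minimizer.
>    - (c) Accept the variables in $A_t=\{i:d_i\le16\lambda_t\}$, and increase the label of every other variable by one.
> 2. Let $\tilde C_{ij}$ be the average of $(\hat U_t)_{ij}$ over the rounds in which both $i$ and $j$ were accepted.
>
> **Output:** a correlation matrix $\hat C$ nearest to $\tilde C$ in operator norm, and $\bar\lambda=T^{-1}\sum_t\lambda_t$.

The computation consists of sorting, averaging and $T+1$ semidefinite programs. It uses $W$ only through the ranking within each row.

### 3.3 Accuracy of the brackets

Let $L,U$ be the output of Algorithm 1 when $S$ is replaced by $F$, and let $L^C,U^C$ be the output when $S$ is replaced by $C$. By (3.2),
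$$L\le F\le U$$
for every observation pattern. The first lemma bounds the noise in these brackets. The following three lemmas assume (A2).

**Lemma 3.1 (Noise).**

(i) *For all fixed labels and every fixed observation pattern,*
$$\mathbb E\big[\|\hat U-U^C\|\,\big|\,C\big]\lesssim D^2\ell^7\Lambda(\gamma/\bar n)^{1/3}.$$

(ii) *Under (A1),*
$$\mathbb E\max_h\|U^C-U\|\lesssim D^2\ell^6\sigma\sqrt{p(1+1/\theta)}.$$

*The same bounds hold for the lower brackets.*

The width $U-L$ need not have small operator norm, since many rows may jump near the same few columns. It is small, however, in the direction determined by the labels.

**Lemma 3.2 (Width).** *Assume (A1), (A3) and $K\rho\ge32T\ell$. Fix the labels and put $x_i=2^{h_i/2}$. Then*
$$\mathbb E\,\frac{x^{\top}(U-L)x}{\|x\|^2}\lesssim D^2\ell^3\big(\delta\gamma\Lambda+\mu\sqrt\nu\big)+\frac1n .$$

Reweighting shows that one direction per round is enough. With $x$ formed from the labels at the start of round $t$, define
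$$b_t=\frac{x^{\top}(U_t-L_t)x}{\|x\|^2},\qquad \zeta_t=\|\hat U_t-U_t\|+\|\hat L_t-L_t\|.$$

**Lemma 3.3 (Reweighting).** *For every realization of the data, each pair of variables is jointly accepted in at least $2T/3$ rounds. Moreover, $\lambda_t\le b_t+\zeta_t$ for all $t$, and*
$$\|\tilde C-F\|\le32\bar\lambda+\frac4T\sum_{t=1}^T\zeta_t .$$

### 3.4 Error bound

**Theorem 3.1 (Operator norm error of AuxRank).** *Assume (A1)–(A3), $K\rho\ge32T\ell$ and $\bar n\ge\gamma$. For all auxiliary variables $W$ and $G$,*
$$\mathbb E\|\hat C-C\|\lesssim D^2\ell^7\left\{\Lambda\Big(\frac\gamma{\bar n}\Big)^{1/3}+\frac{\mu}{\sqrt\theta}\,\mathbf 1\{\theta<64T\ell\}+\sigma\sqrt{p\Big(1+\frac1\theta\Big)}\right\}.\tag{3.3}$$

The three terms come from sampling, from the missing pairs, and from the irreducible error. If $\theta$ is bounded below, the last term has the order $\sigma\sqrt p$ of the norm of a random matrix with entries of size $\sigma$. Complete data correspond to $\rho=1$ and $K=n$.

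**Corollary 3.1.** *Assume (A2) and $\|F\|\le\Lambda$; the latter is automatic if $\sigma=0$. Then (A3) holds with the following values of $\gamma$, which may therefore be used in Theorem 3.1.*

(i) *$\gamma=1$, if $F$ has nonnegative entries.*

(ii) *$\gamma=5^{d+1}\log p$, if $D=1$ and $W_{ij}=\|w_i-w_j\|$ for distinct points $w_i\in\mathbb R^d$. For $d=1$, this remains true if $G_{ij}$ records the sign of $w_j-w_i$.*

(iii) *$\gamma=\sqrt p$, in all cases.*

To see how little overlap is needed, take $D=1$, $\sigma=0$ and bounded $\Lambda$. Suppose that each variable has positive correlations of order $1/k$ with about $k$ others and is uncorrelated with the rest. Under the conditions of Theorem 3.1, the error vanishes once $\bar n$ and $\theta k^2$ outgrow a fixed power of $\ell$. This permits $\theta k\to0$, in which case a typical variable is never recorded with any variable to which it is correlated.

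The bound also transfers to the inverse. If $C\succeq\lambda_0I_p$ for a known $\lambda_0>0$, this constraint can be added to the final projection without changing the proof. Then $\|\hat C^{-1}-C^{-1}\|\le\lambda_0^{-2}\|\hat C-C\|$.

### 3.5 Uncertainty quantification

The observed quantity $\bar\lambda$ controls the completion bias even if the recorded subsets are not random.

**Theorem 3.2 (Error bound for a fixed pattern).** *Assume (A2) with $\sigma=0$. Let $V_1,\dots,V_K$ be arbitrary fixed subsets, with $K\ge T$. Run AuxRank with any tuning values $\rho\in(0,1]$ and $1\le\gamma\le\bar n=n\rho^2$. Then*
$$\mathbb E\big(\|\hat C-C\|-64\bar\lambda\big)_+\lesssim D^2\ell^7\Lambda(\gamma/\bar n)^{1/3}.$$

Neither (A1) nor (A3) is needed here. If the pattern is uninformative or $\gamma$ is too small, any resulting excess error shows up in $\bar\lambda$.

## 4 Optimality

Assume (A1), and take $D=1$, $\sigma=0$ and $\Lambda=2$. Let
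$$\mathcal R(W)=\inf_{\hat C}\sup_C\mathbb E\|\hat C-C\|,$$
where the infimum is over all estimators and the supremum is over correlation matrices satisfying (A2) and (A3).

**Theorem 4.1 (Minimax lower bounds).** *Let $1\le\gamma\le\sqrt p$ and $\gamma/p\le\mu\le1$.*

(i) *If $\gamma\le\bar n\le p^2$, there is a $W$ with $\mathcal R(W)\gtrsim(\gamma/\bar n)^{1/3}$. If $\gamma=1$, one can take $W$ to be distance on a line and restrict $C$ to have nonnegative entries.*

(ii) *If $K\ge2$ and $\theta\le1$, there is a $W$ with $\mathcal R(W)\gtrsim\min(1,\mu/\sqrt\theta)$.*

*Both bounds hold over matrices with $C_{ij}=f(W_{ij})$, $i\ne j$, for a single nonincreasing function $f$.*

The estimator $I_p$ has error at most one in this class. Suppose that the conditions of Theorems 3.1 and 4.1(i) hold, and that either $\theta\le1$ or $\theta\ge64T\ell$. Then, up to a factor of order $\ell^7$,
$$\sup_W\mathcal R(W)\quad\text{equals}\quad\Big(\frac\gamma{\bar n}\Big)^{1/3}+\min\Big(1,\frac\mu{\sqrt\theta}\Big)\mathbf 1\{\theta\le1\}.$$
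In the worst case, therefore, separate rankings within the rows are as informative as one monotone curve shared by all pairs, up to logarithms.

Taking $\gamma=\bar n$ in part (i) also shows that the worst-case risk for arbitrary signs stays bounded away from zero when $1\le\bar n\le\sqrt p$. The square-root sample size in Corollary 3.1(iii) is thus necessary.

## 5 Discussion and conclusion

An auxiliary variable can support accurate completion without a regression model. Under random recording of Gaussian variables, the rankings it induces give operator norm guarantees with far fewer than $p$ samples and with most pairs missing. In the exactly monotone model, any polynomial dependence on dimension enters through cancellation between positive and negative correlations, measured by $\gamma$. Euclidean distance in fixed dimension limits this cancellation to a logarithmic factor.

The results have several limitations. Means and variances are known, and $\gamma$ and $\mu$ are inputs. The rate in Theorem 3.1 requires random subsets; for contiguous fields of view we have only Theorem 3.2. We do not claim optimal dependence on $\Lambda$, $\sigma$ or $D$, or optimality for each individual $W$. Finally, the logarithmic factors have not been optimized, and we have not evaluated the estimator numerically.

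## Appendix A: Proofs

We use three standard facts.

**(F1)** [19, Theorem I]. For independent centred $p\times p$ random matrices $Z_a$, let $\mathsf v$ be the larger of $\|\sum_a\mathbb EZ_aZ_a^{\top}\|$ and $\|\sum_a\mathbb EZ_a^{\top}Z_a\|$. Then
$$\mathbb E\Big\|\sum_aZ_a\Big\|\lesssim\sqrt{\mathsf v\log p}+\log p\,\big(\mathbb E\max_a\|Z_a\|^2\big)^{1/2}.$$

**(F2)** [12]. Let $Y=\sum_a\xi_a$, where $\xi_a$ indicates that a set $Q_a$ is contained in a random set with independent inclusions. Let $\bar\Delta$ be the sum of $\mathbb E\xi_a\xi_b$ over ordered pairs with $Q_a\cap Q_b\ne\emptyset$, including $a=b$. Then
$$\mathbb P(Y\le\mathbb EY/2)\le\exp\{-(\mathbb EY)^2/(8\bar\Delta)\}.$$

**(F3)** If $X\sim N(0,C)$ and $\|C\|\le\Lambda$, then $X^{\top}AX-\mathbb EX^{\top}AX$ has variance at most $2\Lambda^2\|A\|_F^2$ and sub-exponential norm $\lesssim\Lambda\|A\|_F$. This follows by diagonalizing $C^{1/2}(A+A^{\top})C^{1/2}/2$.

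### Proof of Lemma 3.1

Symmetrization does not increase the norm, so we work before step 3 of Algorithm 1. Fix an interior cell, let $\mathcal Q$ be its set of active pairs, and write $N=N^+$. For $e\in\mathcal Q$,
$$\frac1{n(N(e))}\le\frac2{\bar n_0uv}.\tag{A.1}$$

If $e'=(i',j')$ belongs to $N(i,j)$, then it was reached through the pair $(i,j')$. This gives two multiplicity bounds. For given $e'$, there are at most $v$ possible values of $i$. For given $e'$ and $i$, there are at most $u$ possible values of $j$.

(i) Condition on $C$. The restriction of $\hat U-U^C$ to $\mathcal Q$ is a sum $\sum_aZ_a$ over the samples of the batch, where
$$Z_a(e)=\frac{\mathbf 1\{e\in\mathcal Q\}}{n(N(e))}\sum_{\substack{(i',j')\in N(e)\\ \text{observed in sample }a}}\big(X^{(a)}_{i'}X^{(a)}_{j'}-C_{i'j'}\big).$$
These matrices are independent and centred. For a unit vector $y$, fact (F3), the Cauchy–Schwarz inequality and (A.1) give
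$$\begin{aligned}
\sum_a\mathbb E\|Z_a^{\top}y\|^2
&\le2\Lambda^2\sum_j\sum_{e'}n_{e'}\Bigg(\sum_{i:\,(i,j)\in\mathcal Q,\ e'\in N(i,j)}\frac{y_i}{n(N(i,j))}\Bigg)^2\\
&\le2\Lambda^2v\sum_{(i,j)\in\mathcal Q}\frac{y_i^2}{n(N(i,j))}
\le\frac{8\Lambda^2r}{\bar n_0u}\le\frac{8\Lambda^2}{\delta\bar n_0}.
\end{aligned}$$
We used the first multiplicity bound and the fact that each row of the cell has at most $2r$ pairs. Using the second multiplicity bound and the column count $2s$ gives, in the same way,
$$\sum_a\mathbb E\|Z_ay\|^2\le\frac{8\Lambda^2s}{\bar n_0v}\le\frac{8\Lambda^2}{\delta\bar n_0}.$$

By (F3) and (A.1), each entry of $Z_a$ has sub-exponential norm $\lesssim\Lambda/(\bar n_0\sqrt{uv})$. The row and column counts imply $\|Z_a\|\le2\sqrt{rs}\max_e|Z_a(e)|$. There are at most $np^2$ entries in all, so
$$\big(\mathbb E\max_a\|Z_a\|^2\big)^{1/2}\lesssim\frac{\ell\Lambda}{\bar n_0}\sqrt{\frac{rs}{uv}}\le\frac{\ell\Lambda}{\delta\bar n_0}.$$
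Apply (F1), together with $\bar n_0\gtrsim\bar n/\ell$ and $\delta\bar n\ge1/2$:
$$\mathbb E\Big\|\sum_aZ_a\Big\|\lesssim\frac{\ell\Lambda}{\sqrt{\delta\bar n}}+\frac{\ell^3\Lambda}{\delta\bar n}\lesssim\ell^3\Lambda(\gamma/\bar n)^{1/3}.$$
Inactive pairs contribute zero. Summing over at most $D^2T^4$ cells proves (i).

(ii) Fix the pattern, and first consider the unconditioned law of $\mathcal E$. Let $M$ be the restriction of $U^C-U$ to $\mathcal Q$, and let $n_{\max}=\max_en_e$. For unit vectors $y,z$ we have $y^{\top}Mz=\sum_{e'}c_{e'}\mathcal E_{e'}$, where
$$c_{e'}=n_{e'}\sum_{(i,j)\in\mathcal Q:\ e'\in N(i,j)}\frac{y_iz_j}{n(N(i,j))}.$$
The inner sum has at most $uv$ terms. Hence
$$\sum_{e'}c_{e'}^2\le n_{\max}uv\sum_{(i,j)\in\mathcal Q}\frac{y_i^2z_j^2}{n(N(i,j))}\le\frac{2n_{\max}}{\bar n_0}.$$
Each independent error appears in two ordered pairs, so $y^{\top}Mz$ is sub-Gaussian with variance proxy $4\sigma^2n_{\max}/\bar n_0$.

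Fix the label values, categories and scales that index a cell. Take the maximum over the $T^p$ label vectors and over two $1/4$-nets of the unit sphere, each of size at most $9^p$. This yields
$$\mathbb E_{\mathcal E}\max_h\|M\|\lesssim\sigma\sqrt{p\ell\,n_{\max}/\bar n_0}.$$
The conditioning in (A2) at most doubles this expectation.

Under (A1), $n_{\max}/m$ is a maximum of at most $p^2$ binomial variables with mean $\theta_0$. Chernoff's bound gives
$$\mathbb En_{\max}/\bar n_0\lesssim1+\ell/\theta_0\lesssim\ell^2(1+1/\theta).$$
Jensen's inequality and summation over the cell indices prove (ii). Reversing the lists proves both claims for the lower brackets. ∎

### Proof of Lemma 3.2

We bound $x^{\top}(U-F)x$; the argument for $F-L$ is symmetric. Symmetrization does not change this quadratic form.

**Step 1: coverage.** Let $e$ lie in an interior cell, and write $N=N^+(e)$. Since $uv\ge\max(1,\alpha\beta)=\max(1,\nu)$, we have $uv\theta_0\ge32\ell$. Also $K_0\rho\ge16\ell$.

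Apply (F2) to $Y=n(N)/m$, which has mean $uv\theta_0$. Within a data set, at most $2uv$ ordered pairs of its indicators involve the same two variables, and at most $(uv)^2$ share exactly one variable. Therefore
$$\frac{\bar\Delta}{(\mathbb EY)^2}\le\frac{K_0\{2uv\rho^2+(uv)^2\rho^3\}}{(uv\theta_0)^2}=\frac2{uv\theta_0}+\frac1{K_0\rho}\le\frac1{8\ell}.$$
Thus $e$ is inactive with probability at most $1/(np)$.

All the differences $F_{e'}-F_e$, $e'\in N$, are nonnegative. Using (A.1) when $e$ is active, and $\mathbb En_{e'}=\bar n_0$, we obtain
$$\mathbb E(U_e-F_e)\le\frac2{uv}\sum_{e'\in N^+(e)}(F_{e'}-F_e)+\frac2{np}.\tag{A.2}$$

**Step 2: one list.** Let $a_1\ge\dots\ge a_M$ lie in $[-\mu,\mu]$, and suppose that $u=\lceil\max(\delta r,\alpha)\rceil\le r$. We claim that, for each integer $0\le k<u$,
$$\sum_{t=r}^{M+1-r}(a_{t-k}-a_t)\le3\delta\|a\|_1+2\mu\alpha.\tag{A.3}$$
We may assume that the sum is nonempty. Each consecutive increment of $a$ is counted at most $k$ times, so the sum is at most $k(a_{r-k}-a_{M+1-r})$.

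If $k<\alpha$, this is at most $2\mu\alpha$. Otherwise $k<\delta r\le r/2$, and monotonicity gives
$$a_{r-k}\le\frac{\|a\|_1}{r-k}\le\frac{2\|a\|_1}r,\qquad -a_{M+1-r}\le\frac{\|a\|_1}r .$$
This proves (A.3). The same inequality holds with $(s,v,\beta)$ in place of $(r,u,\alpha)$.

**Step 3: one cell.** Let $\mathcal Q$ now denote a whole cell, and put
$$\Phi_{IJ}=\sum_{i\in I,\,j\in J}|F_{ij}|,\qquad \Psi_{IJ}=\sqrt{\nu|I||J|}=\alpha|I|=\beta|J|.$$
Suppose that the cell is interior. Split each difference in (A.2) into its row step and its column step.

By (A.3), the averaged row steps sum over the cell to at most $3\delta\Phi_{IJ}+2\mu\Psi_{IJ}$. Each intermediate pair is reached from at most $u$ pairs of the cell, each time with weight $1/u$. It also has depth at least $s$ in its column list. Applying (A.3) to the column lists therefore bounds the averaged column steps by the same quantity. Hence
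$$\sum_{e\in\mathcal Q}\mathbb E(U_e-F_e)\le12\delta\Phi_{IJ}+8\mu\Psi_{IJ}+\frac{2|\mathcal Q|}{np}.\tag{A.4}$$

If the cell is not interior, then $r<\alpha$ or $s<\beta$. It has at most $\min(2r|I|,2s|J|)\le2\Psi_{IJ}$ pairs, each contributing at most $2\mu$. So (A.4) holds in this case too.

**Step 4: summation.** The vector $x$ takes a constant value $x_I$ on each label class $I$, and there are at most $T$ classes. By (A3) and the Cauchy–Schwarz inequality,
$$\sum_{I,J}x_Ix_J\Phi_{IJ}=x^{\top}|F|x\le\gamma\Lambda\|x\|^2,\qquad \sum_{I,J}x_Ix_J\Psi_{IJ}\le T\sqrt\nu\,\|x\|^2 .$$
Multiply (A.4) by $x_Ix_J$ and sum. Each $(I,J)$ has at most $D^2T^2$ cells. The last terms in (A.4) contribute at most $2(\sum_ix_i)^2/(np)\le2\|x\|^2/n$. This proves the lemma. ∎

### Proof of Lemma 3.3

**Step 1: one round.** Let $B=U_t-L_t$, which is symmetric with nonnegative entries. For every vector $y$,
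$$\sum_i\frac{(Bx)_i}{x_i}y_i^2-y^{\top}By=\frac12\sum_{i,j}B_{ij}x_ix_j\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2\ge0 .$$
Thus $d_i=(Bx)_i/x_i+\zeta_t$ is feasible in step 1(b) of Algorithm 2. It follows that $\lambda_t\le b_t+\zeta_t$.

Restrict the semidefinite constraint for the minimizer to $A=A_t$. The largest eigenvalue of $B_{AA}$ is then at most $16\lambda_t+\zeta_t$. For a symmetric nonnegative matrix, this eigenvalue equals the operator norm. Since $0\le U_t-F\le B$ entrywise,
$$\|(\hat U_t-F)_{AA}\|\le\|B_{AA}\|+\zeta_t\le16\lambda_t+2\zeta_t .\tag{A.5}$$

**Step 2: few rejections.** The matrix $\hat U_t-\hat L_t$ has zero diagonal, so every feasible $d$ is nonnegative. By Markov's inequality, the rejected variables carry at most $1/16$ of the total weight $\sum_i2^{h_i}$. If $\lambda_t=0$, no variable is rejected.

The total weight therefore grows by a factor of at most $17/16$ in each round. The final labels satisfy
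$$h_i\le\log_2p+T\log_2(17/16)\le T/6 .$$
In particular, each pair is jointly accepted in at least $2T/3$ rounds.

**Step 3: averaging.** Let $g_t$ be the indicator vector of $A_t$, and let $\bar g_t=\mathbf 1-g_t$. Put $a_i=h_i/T\le1/6$ and
$$Q=\frac1T\sum_tg_tg_t^{\top},\qquad R=\frac1T\sum_t\bar g_t\bar g_t^{\top}.$$
For any matrix $M$,
$$Q\circ M=M-\operatorname{diag}(a)M-M\operatorname{diag}(a)+R\circ M .$$
The matrix $R$ is positive semidefinite with diagonal $a$. Schur's inequality gives $\|R\circ M\|\le\max_iR_{ii}\|M\|\le\|M\|/6$. Consequently $\|Q\circ M\|\ge\|M\|/2$.

By the definition of $\tilde C$,
$$Q\circ(\tilde C-F)=\frac1T\sum_t(g_tg_t^{\top})\circ(\hat U_t-F).$$
The claim now follows from (A.5). ∎

### Proof of Theorem 3.1

The labels in round $t$ depend only on earlier batches. The pattern of batch $t$ is independent of those batches and of $C$. Given $C$, that pattern and the past, the samples of batch $t$ are independent Gaussians.

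Lemmas 3.1(i) and 3.2 therefore apply conditionally in each round. Lemma 3.1(ii) is uniform in the labels, so it covers their dependence on $\mathcal E$.

We have $\delta\gamma=\frac12(\gamma/\bar n)^{1/3}$ and $1/n\le\Lambda(\gamma/\bar n)^{1/3}$. Since $\theta_0\ge\theta/(2T)$,
$$\sqrt\nu\lesssim\ell\,\theta^{-1/2}\,\mathbf 1\{\theta<64T\ell\}.$$
Thus $\mathbb Eb_t$ and $\mathbb E\zeta_t$ are both bounded by a constant times the right side of (3.3). By Lemma 3.3, so is $\mathbb E\|\tilde C-F\|$.

The matrix $C$ is feasible in the final projection, so
$$\|\hat C-C\|\le2\|\tilde C-C\|\le2\|\tilde C-F\|+2\|\mathcal E\|.\tag{A.6}$$
The net argument in the proof of Lemma 3.1(ii), applied directly to $\mathcal E$, gives $\mathbb E\|\mathcal E\|\lesssim\sigma\sqrt p$. ∎

### Proof of Corollary 3.1

Part (i) is immediate. Part (iii) follows from $\big\||F|\big\|\le\|F\|_F\le\sqrt p\,\Lambda$.

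For (ii), use a $1/2$-net to partition the unit sphere into at most $5^d$ sets of diameter at most one. Fix $i$, and group the other points by their direction from $w_i$. Two directions in one group make an angle of at most $60^\circ$.

List one group as $j_1,j_2,\dots$ by increasing distance from $w_i$. For $a<b\le t$, the law of cosines gives $W_{j_aj_b}\le W_{ij_b}$. Applying (3.1) first in row $j_b$ and then in row $i$, we obtain
$$F_{j_aj_b}\ge F_{ij_b}\ge F_{ij_t}.$$
Both comparisons remain valid on the line with directional categories, since $w_i$ and $w_{j_a}$ lie on the same side of $w_{j_b}$.

Every entry of the principal submatrix on $\{j_1,\dots,j_t\}$, including the diagonal, is thus at least $F_{ij_t}$. Testing this submatrix on the constant vector gives $F_{ij_t}\le\Lambda/t$.

Let $F_+$ be the entrywise positive part of $F$. Its row sums, and hence its norm, are at most $1+5^d\Lambda(1+\log p)$. Since $|F|=2F_+-F$, $\Lambda\ge1$ and $p\ge4$,
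$$\big\||F|\big\|\le\Lambda\{3+2\cdot5^d(1+\log p)\}\le5^{d+1}\Lambda\log p .\qquad∎$$

### Proof of Theorem 3.2

Here $C=F$. Lemma 3.3 and (A.6) give
$$\|\hat C-C\|\le64\bar\lambda+\frac8T\sum_t\zeta_t .$$
Lemma 3.1(i) holds for every fixed pattern, because its proof uses $\bar n_0$ only as the threshold in Algorithm 1. Apply it in each round, conditionally on the earlier batches. ∎

### Proof of Theorem 4.1

(i) Let $q$ be the power of two with $p/4<q\le p/2$. Put $b_*=(\gamma^2\bar n)^{1/3}\in[1,p]$, and let $B$ be the largest power of two not exceeding $\min(q,b_*)$. Then $b_*/4\le B\le b_*$. Set
$$\Delta=\tfrac1{12}(\gamma/\bar n)^{1/3},\qquad \tau=\Delta/q,$$
so that $\Delta\le1/12$ and $B\Delta\le\gamma/12$.

Choose disjoint sets $I,J$ of size $q$, and split $J$ into equal groups $J_1,\dots,J_B$. Let $H$ be a Hadamard matrix indexed by $I\times J$, so that $H_{ij}=\pm1$ and $\|H\|=\sqrt q$. For $\omega\in\{0,1\}^B$, $i\in I$ and $j\in J_b$, define
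$$W_{ij}=-2bH_{ij},\qquad C^\omega_{ij}=\tau(2bH_{ij}+\omega_b).$$
Extend both arrays symmetrically, set their other off-diagonal entries to zero, and give $C^\omega$ a unit diagonal.

With $\omega_0=0$, we have $C^\omega_{ij}=f(W_{ij})$ for $f(w)=\tau(-w+\omega_{|w|/2})$. This function decreases on the even integers in $[-2B,2B]$. Moreover,
$$\max_{i\ne j}|C^\omega_{ij}|\le3B\tau\le\frac\gamma p,\qquad \|C^\omega-I_p\|\le2B\tau\sqrt q+\tau q\le\frac5{12},$$
and $\big\||C^\omega|\big\|\le1+3B\tau q\le2\gamma$. Hence every $C^\omega$ belongs to the class.

The $I\times J$ block of $C^\omega-C^{\omega'}$ has identical rows. Writing $d_H$ for Hamming distance, we obtain
$$\|C^\omega-C^{\omega'}\|=\Delta\sqrt{d_H(\omega,\omega')/B}\ge\Delta\,d_H(\omega,\omega')/B .\tag{A.7}$$

For covariance matrices $A,A'$ with spectra in $[1/2,3/2]$, the Kullback–Leibler divergence between the corresponding centred Gaussians is at most $2\|A-A'\|_F^2$. This follows from $z-1-\log z\le(z-1)^2$ for $z\ge1/3$.

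Each off-diagonal entry is observed in a given sample with probability $\rho^2$, and the law of the pattern does not depend on $\omega$. If $d_H(\omega,\omega')=1$, the divergence between the laws of all observations is therefore at most
$$2\bar n\cdot\frac{2q^2\tau^2}B=\frac{4\bar n\Delta^2}B=\frac{b_*}{36B}\le\frac19 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Under the uniform prior on $\omega$, any estimator $\hat\omega$ thus errs in each coordinate with probability at least $3/8$. This is Assouad's argument [20]. Given $\hat C$, choose $\hat\omega$ to minimize $\|\hat C-C^{\hat\omega}\|$. By (A.7), the average risk of $\hat C$ is at least $3\Delta/16$.

For the statement about distance, let $\gamma=1$. Place the variables of $I$ at distinct points of $[-1/(4B),0]$, and those of $J_b$ at distinct points of $[2+b/B,\,2+(b+1/4)/B]$. Place each remaining variable at distance greater than $10$ from all others.

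Give the correlation the value $2B\tau$ within $I$ and within $J$, the value $\tau\{2(B-b)+\omega_b\}$ between $I$ and $J_b$, and the value zero elsewhere. This is a nonnegative, nonincreasing function of distance. Its values are at most $2B\tau\le1/p$, and the off-diagonal row sums are at most $4qB\tau\le1/3$. The differences $C^\omega-C^{\omega'}$ are the same as before, so the same bound follows.

(ii) Let $k=\min(\lfloor\theta^{-1/2}\rfloor,\lfloor p/2\rfloor)$ and $a=\min(\mu,1/k)$. Choose disjoint sets $I,J$ of size $k$. Set $W=0$ between $I$ and $J$, and $W=1$ elsewhere.

Compare $I_p$ with the matrix that has correlation $a$ between $I$ and $J$ and zero correlation elsewhere. Both belong to the class, and their distance is $ak$.

The events that individual pairs are absent from individual data sets are decreasing in the inclusion indicators. They are therefore positively correlated, by Harris's inequality. Since $\rho^2=\theta/K\le1/2$, the probability that no pair in $I\times J$ is observed is at least
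$$(1-\rho^2)^{Kk^2}\ge e^{-2\theta k^2}\ge e^{-2}.$$
On this event, the two matrices give the same distribution of the data. The minimax risk is consequently at least $e^{-2}ak/2$. Finally, $\mu p\ge1$ implies $ak\ge\frac13\min(1,\mu/\sqrt\theta)$. ∎
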